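# A SHORT PROOF OF STONE'S BOUND FOR INCREMENTAL ALLOCATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Δ allocation gives each successive increment Δ of effort to a cell in which the ratio of marginal effectiveness to marginal cost is largest. Suppose that there are $J<\infty$ cells, that the total attainable effectiveness $M$ is finite, that marginal costs are continuous and lie between a positive constant and $K$, and that the ratios are positive, continuous and strictly decreasing. For $M=1$, Stone proved that the mean cost of a Δ allocation exceeds that of the optimal allocation by at most $2(J+1)K\Delta$. We give a shorter, self-contained proof, which applies one Lagrangian inequality and integrates once. It yields the bound $(J-1)KM\Delta$, and an example shows that this bound is best possible.

## 1. INTRODUCTION

We first recall where the problem comes from, and then state the result and compare the two proofs.

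Optimal plans for finding a stationary target were obtained by Koopman [6] and DeGuenin [1], and in the presence of false targets by Stone and Stanshine [10]. Such plans generally work in many places at once, whereas a searcher can usually work in only one. Stone [8] therefore studied plans that commit a fixed amount Δ of effort to one cell at a time, and bounded the resulting increase in mean cost. That bound is the subject of this paper.

Number the cells $j=1,\dots,J$. Effort $z\ge0$ in cell $j$ has effectiveness $e(j,z)\ge 0$ and cost $c(j,z)\ge0$, with $e(j,0)=c(j,0)=0$. Primes denote derivatives in $z$. The hypotheses are those of Theorem 3.2 of [8]: $J<\infty$, and for each $j$

(1.1)

(a) $e(j,\cdot)$ is bounded;

(b) $e'(j,\cdot)$ and $c'(j,\cdot)$ are continuous, and $k<c'(j,\cdot)\le K$, where $k>0$;

(c) $r_j=e'(j,\cdot)/c'(j,\cdot)$ is positive and strictly decreasing.

Write $G$ for the set of functions $g:\{1,\dots,J\}\to[0,\infty)$, and put

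$$E(g)=\sum_j e(j,g(j)),\qquad C(g)=\sum_j c(j,g(j)),\qquad M=\sup_{g\in G}E(g).$$

An *allocation* is a family of continuous nondecreasing functions $q(j,\cdot)\ge0$ on $[0,\infty)$ with $\sum_jq(j,s)=s$. With $E_q(s)=E(q(\cdot,s))$ and $C_q(s)=C(q(\cdot,s))$, its *mean cost* is

$$\mu(q)=\int_0^\infty C_q(s)\,dE_q(s)\in[0,\infty].$$

Call $q$ *complete* if $E_q(s)\to M$ as $s\to\infty$. Optimality is understood among complete allocations, since $\mu$ charges nothing for effectiveness that is never obtained. The allocation $q^*$ of [8] is complete and optimal (Theorem 2.2 below).

Let $\mu_\Delta$ be the mean cost of a Δ allocation, as defined in Section 3. Theorem 3.2 of [8] states that

$$\mu_\Delta\le\mu(q^*)+2(J+1)K\Delta. \tag{1.2}$$

The normalization $M=1$ is implicit there; see formula (3.8) of [8]. Some normalization is necessary, because multiplying $e$ by a constant multiplies every mean cost by that constant. We prove, under (1.1) and for every $M$, that

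$$\mu_\Delta\le\mu(q^*)+(J-1)KM\Delta. \tag{1.3}$$

This contains (1.2).

The proof in [8] compares the two allocations at equal *effort*. It encloses the Δ allocation between two shifted copies of $q^*$, derives separate estimates for effectiveness and cost, extends each between the steps, and combines them by two integrations by parts. We compare at equal *effectiveness*. A single inequality then applies at every instant and against every competitor, and the mean cost is its integral. The argument consists of formula (2.1), Lemma 2.1 and the proof of Theorem 3.1. It uses nothing about $q^*$ except completeness.

The ingredients are classical. Lemma 2.1 is Everett's multiplier argument [2], applied to an approximate maximizer of the Lagrangian as in his "epsilon theorem." Its exact case is the Neyman–Pearson condition that [8] takes from Wagner [11]. Fox [3] used multipliers to show that incremental schemes generate undominated discrete allocations. The device of looking back to a cell's last increment is Stone's ([8], formula (3.3)). Related estimates are Hochbaum's proximity theorem for greedy allocation [5], the fixed-budget error estimate in Appendix G of [7], and the delay bound of one packet per competing flow in fair queueing [4]. None of these results is assumed below. The proof in [8] is the only earlier proof of (1.2) that we have seen; we have not been able to compare the treatment in Stone's later book [9].

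Section 2 gives the Lagrangian inequality and, for completeness, the construction of $q^*$. Section 3 proves (1.3), and Section 4 applies it to search. Section 5 shows that the bound cannot be lowered.

## 2. OPTIMAL ALLOCATION

Assume (1.1), and let $q$ be any allocation. Since $e'>0$, the function $E_q$ is continuous and strictly increasing. It maps $[0,\infty)$ onto an interval $[0,M_q)$ with $M_q\le M$. Let $\kappa_q(v)=C_q(E_q^{-1}(v))$ be the cost at which $q$ reaches effectiveness $v$. The substitution $v=E_q(s)$ gives

$$\mu(q)=\int_0^{M_q}\kappa_q(v)\,dv. \tag{2.1}$$

The next lemma bounds from below the cost of reaching a given effectiveness.

**LEMMA 2.1:** Assume (1.1). Let $u,z\in G$ with $u\le z$, and let $\lambda>0$. Suppose that for each $j$

$$r_j(z(j))\le\lambda,\qquad\text{and}\qquad r_j(u(j))\ge\lambda\ \text{ if }u(j)>0. \tag{2.2}$$

Then every $g\in G$ with $E(g)\ge E(z)$ has $C(g)\ge C(u)$.

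**PROOF:** The function $e(j,\cdot)-\lambda c(j,\cdot)$ has derivative $c'(j,\cdot)(r_j-\lambda)$, so it is nondecreasing on $[0,u(j)]$ and nonincreasing on $[z(j),\infty)$. Its maximum is therefore attained in $[u(j),z(j)]$. Since $e(j,\cdot)$ and $c(j,\cdot)$ increase,

$$e(j,g(j))-\lambda c(j,g(j))\le e(j,z(j))-\lambda c(j,u(j)).$$

Summing over $j$ gives $\lambda[C(u)-C(g)]\le E(z)-E(g)\le0$. ∎

We now recover the allocation $q^*$ of [8]. Because $xr_j(x)\le\int_0^xr_j\le e(j,x)/k$, each $r_j$ tends to $0$. Its inverse $r_j^{-1}$, set equal to $0$ above $r_j(0)$, is thus finite and continuous on $(0,\infty)$. It is strictly decreasing where positive and tends to $\infty$ at $0$. Hence $\sum_jr_j^{-1}$ is a decreasing homeomorphism of $(0,\max_jr_j(0)]$ onto $[0,\infty)$. Denote its inverse by $s\mapsto\lambda(s)$.

**THEOREM 2.2:** Under (1.1), $q^*(j,s)=r_j^{-1}(\lambda(s))$ defines a complete allocation, and $\mu(q^*)\le\mu(q)$ for every complete allocation $q$.

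**PROOF:** By construction $q^*$ is an allocation. As $s\to\infty$ we have $\lambda(s)\to0$, so every $q^*(j,s)\to\infty$ and $q^*$ is complete. Lemma 2.1, with $u=z=q^*(\cdot,s)$ and $\lambda=\lambda(s)$, gives $\kappa_{q^*}\le\kappa_q$ on $[0,M)$. Now apply (2.1). ∎

## 3. APPROXIMATION BY Δ ALLOCATIONS

Fix $\Delta>0$. A *Δ allocation* $q_\Delta$ proceeds in steps beginning at $t=0,\Delta,2\Delta,\dots$. The step beginning at $t$ selects a cell $j$ maximizing $r_j(q_\Delta(j,t))$, with ties broken arbitrarily, and gives that cell all the effort of the interval $[t,t+\Delta]$. This is the allocation $q_\Delta$ of [8], since monotonicity leaves only one way to interpolate between steps. We write $E_\Delta$, $C_\Delta$, $\kappa_\Delta$, $M_\Delta$ and $\mu_\Delta$ for the quantities attached to it.

**THEOREM 3.1:** Assume (1.1), and let $q_\Delta$ be any Δ allocation. For all $s\ge0$ and $g\in G$,

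$$E(g)\ge E_\Delta(s)\quad\text{implies}\quad C_\Delta(s)\le C(g)+(J-1)K\Delta. \tag{3.1}$$

For every complete allocation $q$, and in particular for $q^*$,

$$\mu_\Delta\le\mu(q)+(J-1)KM\Delta. \tag{3.2}$$

**PROOF:** Put $z=q_\Delta(\cdot,s)$, and let $\lambda=r_m(z(m))$ be the largest of the ratios $r_j(z(j))$. Take one increment back from every cell except $m$:

$$u(m)=z(m),\qquad u(j)=\max\{z(j)-\Delta,\,0\}\quad\text{for }j\ne m.$$

Suppose that $j\ne m$ and $u(j)>0$, and let $t\le s$ be the start of the latest step that selected $j$. Then $q_\Delta(j,t)\ge z(j)-\Delta=u(j)$, so

$$r_j(u(j))\ \ge\ r_j(q_\Delta(j,t))\ \ge\ r_m(q_\Delta(m,t))\ \ge\ r_m(z(m))=\lambda.$$

The middle inequality is the selection rule, and the outer two hold because the ratios decrease. The other conditions in (2.2) hold by the choice of $\lambda$. If $E(g)\ge E(z)$, then Lemma 2.1 and $c'\le K$ give

$$C(g)\ge C(u)\ge C(z)-(J-1)K\Delta,$$

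which is (3.1).

A complete allocation $q$ reaches every level $v<M_\Delta$, so (3.1) gives $\kappa_\Delta(v)\le\kappa_q(v)+(J-1)K\Delta$ for these $v$. Integrating over $[0,M_\Delta)\subseteq[0,M)$ and using (2.1) proves (3.2). ∎

This establishes (1.3), and with it (1.2).

We note for later use that $q_\Delta$ is itself complete. Otherwise some $g$ would have $E(g)\ge M_\Delta$, and (3.1) would make $C_\Delta$ bounded, although $C_\Delta(s)\ge ks$.

When cost equals effort, Theorem 3.3 of [8] bounds the excess mean cost by $(J+1)\Delta$, again for $M=1$. This case needs no separate argument.

**COROLLARY 3.2:** Let $J<\infty$ and $c(j,z)=z$, and let each $e(j,\cdot)$ be bounded with a continuous, strictly decreasing derivative. Then

$$\mu_\Delta\le\mu(q^*)+(J-1)M\Delta.$$

**PROOF:** If $e'(j,\cdot)$ were anywhere nonpositive, $e(j,\cdot)$ would eventually be negative. So $e'>0$, and Theorem 3.1 applies with $K=1$. ∎

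## 4. APPROXIMATION OF OPTIMAL SEARCH PLANS

Consider the search model of [10], in the form given in Section 4 of [8]. The target lies in cell $j$ with probability $p_j>0$, where $\sum_jp_j=1$. If it is there, $z$ units of broad search in that cell detect it with probability $b_j(z)$. Here $b_j(0)=0$, $b_j(z)\to1$ as $z\to\infty$, and $b_j'$ is positive, continuous and strictly decreasing on $[0,\infty)$.

The same search produces on average $\delta_jb_j(z)$ false contacts, where $\delta_j\ge0$. Each is investigated immediately, taking mean time $T_j<\infty$. With

$$e(j,z)=p_jb_j(z),\qquad c(j,z)=z+T_j\delta_jb_j(z),$$

the quantity $\mu(q)$ is the mean time to detect the target under a complete plan $q$. The Δ allocations for this model are called *Δ plans*.

**COROLLARY 4.1:** In this model, with $J<\infty$ and $K=\max_j\{1+T_j\delta_jb_j'(0)\}$, every Δ plan satisfies

$$\mu_\Delta\le\mu(q^*)+(J-1)K\Delta.$$

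**PROOF:** We have $M=1$ and $1\le c'\le K$. The ratio $r_j=p_jb_j'/(1+T_j\delta_jb_j')$ is a strictly increasing function of $b_j'$, so it is positive and strictly decreasing in $z$. Thus (1.1) holds, and Theorem 3.1 applies. ∎

## 5. EXAMPLE

The example in Section 5 of [8] has an excess mean cost asymptotic to $J\Delta/2$ as $J$ and $\Delta$ grow. The following one approaches the full bound (1.3) for any prescribed $J\ge2$ and $K,M,\Delta>0$. Each of the first $J-1$ cells attracts an increment and returns almost nothing.

For an integer $n\ge J$, let $c(j,z)=Kz$ and $e(j,z)=Mp_j[1-\exp(-a_jz)]$, where

$$p_j=\frac1n,\quad a_j=n^2\quad\text{for }j<J,\qquad\qquad p_J=1-\frac{J-1}{n},\quad a_J=n.$$

Conditions (1.1) hold. For $j<J$,

$$r_j(0)=\frac{Mn}{K}>\frac{M(n-J+1)}{K}=r_J(0).$$

A Δ allocation therefore gives every other cell an increment before it enters cell $J$, and by then it has spent at least $(J-1)K\Delta$. Being complete, it goes on to obtain effectiveness $Mp_J$ from cell $J$. Hence

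$$\mu_\Delta\ge(J-1)KM\Delta\,p_J.$$

The allocation $q(j,s)=s/J$ is complete, so Theorem 2.2 gives

$$\mu(q^*)\le\mu(q)=KMJ\sum_j\frac{p_j}{a_j}\le\frac{KMJ}{n}.$$

Together with (1.3), these two estimates show that

$$\mu_\Delta-\mu(q^*)\to(J-1)KM\Delta\qquad\text{as }n\to\infty.$$

Thus no smaller bound depending only on $J$, $K$, $M$ and $\Delta$ is valid under (1.1). For $K=M=1$ the example is a search with exponential detection functions and no false targets. For $M>2(J+1)/(J-1)$ and large $n$, it shows that (1.2) fails if no normalization is imposed.
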